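\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\bfx}{\mathbf x}
\newcommand{\bfy}{\mathbf y}
\newcommand{\bfz}{\mathbf z}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}

\title{The Query Complexity of Mastermind with Noninteger $\ell_p$ Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Mastermind with $\ell_p$ distances, a hidden vector $\bfy\in\{-k,\dots,k\}^n$ must be identified from its distances to chosen points of the same grid. Fern\'andez, Woodruff and Yasuda showed that $O(\min\{n,n\log k/\log n\})$ queries suffice for every real $p\ge1$, and that this is optimal for integer $p$. We show that it is optimal for no other real $p$.

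For every noninteger rational $p>0$, and for all but countably many real $p>0$, we prove that the query complexity is
\[
\Theta\left(\frac{n\log k}{\log\binom{n+2k}{n}}\right)
\]
for all $n,k\ge2$. This is $\Theta(\log n)$ rather than $\Theta(n)$ when $k=n$, and it is constant when $k\ge n^{1+\eps}$. The algorithm is nonadaptive and uses polynomially many arithmetic operations, while the lower bound allows adaptivity and randomness. The same formula holds for the smooth max. Under Schanuel's conjecture it holds for every noninteger $p$.

Unconditionally, every noninteger $p>0$ admits $O(n\log k\log\kappa/\sqrt\kappa)$ nonadaptive queries, where $\kappa=\min\{n,k\}$. This bound needs answers of only $O(\sqrt\kappa+\log(nk))$ bits. Finally, we remove the range and gap parameters from the known upper bound for general separable distances.
\end{abstract}

\section{Introduction}

In \emph{Mastermind}, a codebreaker tries to identify a vector held by a codemaker. She submits guesses and is told how close each one is. With black pegs only, closeness is Hamming distance, and the game with many positions and colors has been studied since \cite{Chv83}. Every other distance gives another game.

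We consider the version in which the hidden vector $\bfy$ and the guesses $\bfx$ lie in $\{-k,\dots,k\}^n$ and the reply is $\|\bfy-\bfx\|_p$. More generally, the reply may be a \emph{separable distance} $\sum_i g_i(|y_i-x_i|)$. The exponent $p$ is fixed, and both $n$ and $k$ may grow.

\subsection{Previous work}

The closest work is that of Fern\'andez, Woodruff and Yasuda \cite{FWY19}. Their main result, Theorem 3.4, concerns separable distances for which each map $v\mapsto g_i(k-v)-g_i(k+v)$ is injective. It gives a nonadaptive polynomial time algorithm with
\begin{equation}\label{eq:old}
O\left(\min\left\{n,\frac{\log\prod_i d_i}{\log n}\right\}\right)
\end{equation}
queries. Here $d_i\ge2k+1$ measures the range of the $i$th map against the smallest gap between values. The resulting bounds are $O(\min\{n,n\log k/\log n\})$ for $\ell_p$ and $O(\min\{n,nk/\log n\})$ for the smooth max. They prove a matching lower bound for integer $p$, using the integrality of $\|\bfy-\bfx\|_p^p$. For fixed $k$ and integer-valued distances, Jiang and Polyanskii \cite{JP19} study the leading constant. These algorithms rest on the coin weighing constructions of Lindstr\"om \cite{Lin71} and Bshouty \cite{Bsh09}. We know of no better bound for noninteger $p$.

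Three other lines of work are related. In the pooled data problem a query returns the histogram of labels in a chosen subset, and the query complexity is known for a fixed number of labels \cite{WHLC16,SC17}. Label inference attacks \cite{AKXFT21} read many labels from one precise loss value, using primes or sets with distinct subset sums. There the attacker may design real numbers for the purpose, whereas our queries are confined to the grid. Harrison \cite{Har25} bounds the number of additive relations of a fixed length among irrational powers of integers. We will need to control relations of unbounded length.

\subsection{Our contributions}

For $n,k\ge2$ put
\begin{equation}
S(n,k)=\frac{n\log(2k+1)}{\log\binom{n+2k}{n}}
=\begin{cases}
\Theta\left(\dfrac{n\log k}{k\log(2n/k)}\right)&\text{if }k\le n,\\[3mm]
\Theta\left(\dfrac{\log k}{\log(2k/n)}\right)&\text{if }k\ge n.
\end{cases}
\end{equation}
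Our main result, Theorem \ref{thm:split}, is a nonadaptive algorithm with $O(S(n,k))$ queries for a class of separable distances that we call \emph{split}. The class contains the smooth max, $\ell_p$ for every noninteger rational $p$, and $\ell_p$ for all but countably many real $p$. Theorem \ref{thm:lb} gives a matching lower bound. For $k\le n^{1-\eps}$, the saving over the $\ell_p$ bound of \cite{FWY19} is a factor $\Theta(k)$.

The remaining irrational exponents, if there are any, are covered by Schanuel's conjecture, but we do not settle them unconditionally. Proposition \ref{prop:rank} shows that any proof of the bound $O(S(n,k))$ for them would imply a strong linear independence statement. By a different method, Theorem \ref{thm:all} gives an unconditional saving for \emph{every} noninteger $p$. We do not have an efficient decoder for that theorem. At $k=n$, the bounds compare as follows.
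\begin{center}
\begin{tabular}{lcc}
distance & \cite{FWY19} & this paper\\\hline
$\ell_p$, integer $p$ & $\Theta(n)$ & \\
$\ell_p$, noninteger rational $p$ & $O(n)$ & $\Theta(\log n)$\\
$\ell_p$, all but countably many $p$ & $O(n)$ & $\Theta(\log n)$\\
$\ell_p$, every noninteger $p$ & $O(n)$ & $O(\sqrt n\log^2n)$\\
smooth max & $O(n)$ & $\Theta(\log n)$
\end{tabular}
\end{center}

The saving does not require infinite precision. If answers carry $b$ bits, where $C\log(nk)\le b\le\sqrt{\min\{n,k\}}$, then for every noninteger $p$ the complexity is $n\log k/b$ up to a factor $O(\log b)$ (Theorem \ref{thm:noisy}). Finally, under exactly the hypothesis of \eqref{eq:old}, Theorem \ref{thm:sep} replaces every $d_i$ by its least possible value $2k+1$.

For split distances, linear independence turns an answer into a coarse histogram of the numbers $|y_i-x_i|$. A random query then hashes the coordinates into $\Theta(k)$ buckets. Lindstr\"om's construction divides each bucket into about $\log(n/k)$ digits, and we decode in the manner of expander codes \cite{SS96,XH07}, controlling the carries between digits. For general noninteger $p$, we replace linear independence by an analytic argument that produces many distinct subset sums.

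\section{Preliminaries}

\subsection{Notation}

Throughout, $n,k\ge2$, $\Sigma=\{-k,\dots,k\}$, $q=2k+1$ and $\kappa=\min\{n,k\}$. Logarithms are natural unless a base is shown. Unspecified constants may depend on $p$, or on the fixed function $g$, but not on $n$ or $k$.

We allow all $0<p<\infty$ and take the answer to an $\ell_p$ query to be $\sum_i|y_i-x_i|^p$, which carries the same information as its $p$th root. As in \cite{FWY19}, answers are exact unless stated otherwise. Polynomial time means polynomial in $n$ and $k$.

\begin{dfn}[Weighted query]
A \emph{query of weight $W$} on a block $I\subseteq[n]$ consists of triples $(a_i,x_i,x_i')\in\{0,\dots,W\}\times\Sigma^2$ for $i\in I$. Its answer is
\[
\sum_{i\in I}a_i\bigl(g_i(|y_i-x_i|)-g_i(|y_i-x_i'|)\bigr).
\]
\end{dfn}

\begin{dfn}[Dissociated numbers]
Reals $D_1,\dots,D_R$ are \emph{$\delta$-dissociated} if $|\sum_j w_jD_j|\ge\delta$ for every nonzero $w\in\{-1,0,1\}^R$.
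\end{dfn}

\subsection{Lindstr\"om's detecting construction}

Weighted queries on many disjoint blocks can be simulated at constant amortized cost. This is the construction of \cite{Lin71}, in essentially the form used in \cite{JP19}.

\begin{lem}\label{lem:lind}
Let $[n]$ be partitioned into $N$ blocks. Suppose that on each block, $d$ fixed queries of weight $W\ge1$ determine the restriction of $\bfy$. Then $O(d(N+W^2))$ ordinary nonadaptive queries determine $\bfy$. Decoding uses one call to each block decoder and polynomially many additions and subtractions.
\end{lem}

\begin{proof}
Let $\nu$ be the least integer with $2^{\nu-1}\ge N$ and $2^{\nu/2-1}\ge W$. Give the blocks distinct labels $A\subseteq[\nu]$ with $|A|\ge\nu/2$. We simulate one weighted query on every block using $2^\nu=O(N+W^2)$ queries, and do this $d$ times.

Let $i$ belong to the block labeled $A$. Define a function $\xi_i$ on the subsets of $A$ that equals $x_i$ on exactly $a_i$ subsets, all of even size, and equals $x_i'$ elsewhere. This is possible because $2^{|A|-1}\ge W$. For each $E\subseteq[\nu]$, ask the query whose $i$th coordinate is $\xi_i(E\cap A)$, and let $f_E$ be the answer.

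Consider $\sum_{E\subseteq A}(-1)^{|E|}f_E$. The block labeled $A$ contributes the answer to its weighted query. A block labeled $A'\not\supseteq A$ contributes zero, since toggling a fixed element of $A\setminus A'$ pairs off its terms. We decode the blocks in decreasing order of label size. The blocks with $A'\supsetneq A$ are then already known, and their contributions can be subtracted.
\end{proof}

\subsection{Two facts from complex analysis}

The first fact is the standard consequence of Hadamard's three circles theorem, applied along chains of disks.

\begin{lem}[Propagation of smallness]\label{lem:prop}
Let $\Omega\subseteq\mathbb C$ be open and connected, let $D\subset\Omega$ be a closed disk of positive radius, and let $E\subset\Omega$ be compact. There is $\gamma\in(0,1]$ such that $\max_E|H|\le(\max_D|H|)^\gamma$ for every holomorphic $H$ on $\Omega$ with $|H|\le1$.
\end{lem}

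The second is a variant of estimates of Borwein, Erd\'elyi and K\'os \cite{BE97,BEK99}, and we prove it by their method.

\begin{lem}\label{lem:be}
There are absolute constants $c,C>0$ with the following property. For every nonzero polynomial $P$ of degree less than $K$ with coefficients in $\{-1,0,1\}$, some $\xi\in\mathbb C$ satisfies
\[
\operatorname{Re}\xi\ge c,\qquad|\xi|\le C\sqrt K,\qquad|P(e^{-\xi/K})|\ge e^{-C\sqrt K}.
\]
\end{lem}

\begin{proof}
Write $P(z)=z^j\tilde P(z)$ with $|\tilde P(0)|=1$. On the circle $z=(1+3e^{i\theta})/4$, $|\theta|\le\pi$, we have $1-|z|^2=\frac38(1-\cos\theta)$, so $1-|z|\ge c\theta^2$. As $|\tilde P(z)|\le1/(1-|z|)$, the positive part of $\log|\tilde P|$ has integral $O(1)$ over the circle.

The function $\log|\tilde P|$ is subharmonic and vanishes at $0$, and the Poisson kernel of the circle at $0$ lies between two positive constants. Hence the negative part also has integral $O(1)$. So $|\tilde P(z)|\ge e^{-O(\sqrt K)}$ for some $\theta\in[K^{-1/2},2K^{-1/2}]$. Take $\xi=-K\log z$. Then $\operatorname{Re}\xi\ge K(1-|z|)\ge c$, $|\xi|=O(\sqrt K)$, and $|z^j|\ge e^{-|\xi|}$.
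\end{proof}

\section{Algorithms}

We begin with a short application of Lemma \ref{lem:lind} to arbitrary separable distances. We then give the optimal algorithm for split distances, and finally treat all noninteger $p$.

\subsection{Algorithm for separable distances}

\begin{thm}[Separable distances]\label{thm:sep}
Suppose that $\phi_i(v)=g_i(k-v)-g_i(k+v)$ is injective on $\Sigma$ for each $i$. Then a deterministic nonadaptive algorithm recovers $\bfy$ with $O(\min\{n,n\log k/\log n\})$ queries and polynomially many arithmetic operations. The implied constant is absolute.
\end{thm}

\begin{proof}
Use blocks of size at most $m=\max\{1,\lfloor\log n/(8\log q)\rfloor\}$, and number the coordinates of a block from $1$. With $x_i=k$ and $x_i'=-k$, a weighted query returns $\sum_ia_i\phi_i(y_i)$.

Take $a_1=1$, and choose $a_j\le q^{2j}$ inductively so that $\sum_{i\le j}a_i\phi_i(v_i)$ is injective on $\Sigma^j$. Such a choice exists: two vectors with the same last coordinate are already separated, and each of the fewer than $q^{2j}$ other pairs excludes at most one value of $a_j$.

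The weights are $1$ if $m=1$, and at most $q^{2m}\le n^{1/4}$ otherwise. So Lemma \ref{lem:lind} uses $O(n/m+\sqrt n)=O(n/m)$ queries. Exhaustive search finds the weights and decodes each block in polynomial time.
\end{proof}

\subsection{Algorithm for split distances}

The model for the next definition is $g(j)=j^{3/2}$. Writing $j=ct^2$ with $c$ squarefree gives $g(j)=t^3c^{3/2}$, and the numbers $c^{3/2}$ are linearly independent over $\mathbb Q$.

\begin{dfn}[Split function]
Let $g:\mathbb Z_{\ge0}\to\mathbb R$ be strictly increasing with $g(0)=0$. We call $g$ \emph{split} if there are a field $\mathbb F\subseteq\mathbb R$, a set $U$ of positive integers with $|U\cap[1,X]|=O(\sqrt X)$, and a factorization $j=\pi(j)u(j)$ of each $j\ge1$ into positive integers with $u(j)\in U$, such that
\[
g(j)=\alpha_{u(j)}\beta_{\pi(j)},
\]
where the $\alpha_u$ are nonzero elements of $\mathbb F$ and the $\beta_c$ are linearly independent over $\mathbb F$. We call $\pi(j)$ the \emph{class} of $j$.

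We call $g$ \emph{integrally split} if in addition $\mathbb F=\mathbb Q$, the $\alpha_u$ are integers, and $\pi(j)$ and $\alpha_{u(j)}$ can be computed in time $\poly(j)$.
\end{dfn}

Every answer $\sum_ig(|y_i-x_i|)$ is a unique $\mathbb F$-linear combination of the $\beta_c$ with $c\le2k$. We refer to this as its \emph{coefficient vector}. Proposition \ref{prop:read} explains how to compute it.

\begin{thm}[Split distances]\label{thm:split}
Let $g$ be split, and let queries return $\sum_ig(|y_i-x_i|)$. There is a set of $O(S(n,k))$ queries whose answers determine every $\bfy\in\Sigma^n$.

If $g$ is integrally split, a randomized polynomial time algorithm constructs such a set with probability at least $2/3$. When it succeeds, a deterministic polynomial time algorithm recovers every $\bfy$ from the coefficient vectors of the answers.
\end{thm}

\begin{proof}
We first decode a block of $m$ coordinates from weighted queries. The construction has an integer parameter $L\ge1$ and real parameters $T\ge1$ and $\theta$, subject to
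\begin{equation}\label{eq:theta}
\max\left\{\frac m{kL},\frac1T,\frac1k\right\}\le\theta\le\theta_0.
\end{equation}
It uses $d=\lceil C_0\log q/\log(1/\theta)\rceil$ weighted queries, which we call \emph{rounds}. The small constant $\theta_0$ and the large constant $C_0$ depend only on $g$. Note that $d\ge C_0$.

\paragraph{Balls and cells.}
Choose a $\mathbb Q$-linear map $\lambda:\mathbb F\to\mathbb Q$ such that $\lambda(\alpha_u)$ is a nonzero integer for all $u\in U\cap[1,T]$. One exists, by avoiding finitely many hyperplanes and clearing denominators. In the integrally split case take the identity. Let $M$ be the largest of these $|\lambda(\alpha_u)|$, and put $B=4M+1$. Round $t$ uses the triples $(B^{\ell_{it}},x_{it},x'_{it})$, where $\ell_{it}\in\{0,\dots,L-1\}$.

Call a class $c$ \emph{visible} if $c\ge2k/T$. A \emph{candidate} is a pair $(i,v)\in[m]\times\Sigma$. In round $t$ it throws a positive ball with distance $j=|v-x_{it}|$ and a negative ball with distance $j=|v-x'_{it}|$. A ball is \emph{lost} if $j=0$ or $\pi(j)$ is not visible. Otherwise it lands in the \emph{cell} $(t,\pi(j),\ell_{it})$ and has value $\pm\lambda(\alpha_{u(j)})$, according to its sign. Visibility gives $u(j)\le T$, so this value is a nonzero integer of absolute value at most $M$.

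For visible $c$, applying $\lambda$ to the coefficient of $\beta_c$ in the answer of round $t$ gives
\begin{equation}\label{eq:read}
\sum_{\ell=0}^{L-1}B^\ell\cdot\bigl(\text{total value thrown into cell $(t,c,\ell)$ by the candidates $(i,y_i)$}\bigr).
\end{equation}

Given a set $\mathcal A$ of candidates, call one of its balls \emph{bad} if it is lost or shares its cell with another ball of $\mathcal A$. Put $\eps=1/60$. We will arrange the following property.
\begin{quote}
(E) Every set $\mathcal A$ with at most three candidates per coordinate has at most $\eps d|\mathcal A|$ bad balls.
\end{quote}

\paragraph{Obtaining (E).}
For now let all $x_{it},x'_{it},\ell_{it}$ be uniform and independent. For a set $\mathcal C$ of classes, the number of $j\le2k$ with $\pi(j)\in\mathcal C$ is $\sum_{c\in\mathcal C}O(\sqrt{k/c})=O(\sqrt{k|\mathcal C|})$. So for any fixed ball,
\begin{equation}\label{eq:class}
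\Pr[\text{its class lies in }\mathcal C]=O\bigl(\sqrt{|\mathcal C|/k}\bigr).
\end{equation}

For $V\subseteq\Sigma$ with $1\le|V|\le3$, call round $t$ \emph{defective} for $(i,V)$ if some ball thrown by $\{i\}\times V$ in that round is lost, or two of these balls have the same class. We bound the probability of this using \eqref{eq:class}.
\begin{itemize}
\item A ball is lost with probability $O(1/k+T^{-1/2})$.
\item Two balls of opposite signs have independent distances, so they share a class with probability $O(k^{-1/2})$.
\item If balls of the same sign for $v\ne v'$ share a class, that class divides $v-v'$. There are $O(\sqrt k)$ such divisors, so this has probability $O(k^{-1/4})$.
\end{itemize}
Thus a round is defective with probability at most $C\theta^{1/4}$.

Next fix a set $\mathcal A$ as in (E) that involves $r$ coordinates. Reveal the $dr$ triples of these coordinates one step at a time. Call a step a \emph{hit} if one of its balls lands in a cell occupied at an earlier step. At most $6r$ cells of the current round are occupied. Average \eqref{eq:class} over the $L$ values of $\ell_{it}$ and use concavity of the square root. After enlarging $C$, the conditional probability of a hit is at most
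\[
C\sqrt{r/(kL)}\le C\theta^{1/4}\sqrt{r/m}.
\]

Let $\gamma=1/1440$. Choose $\theta_0$ so that $2(C\theta^{1/4})^\gamma\le\theta^{\gamma/8}$ for all $\theta\le\theta_0$, and take $C_0=56/\gamma$. Then $\gamma d\ge2$ and
\[
\eta:=q^32^d(C\theta^{1/4})^{\gamma d}\le q^{-4}.
\]
Call coordinate $i$ \emph{sound} if for every $V$ at most $\gamma d$ rounds are defective for $(i,V)$. There are at most $q^3$ sets $V$, so $i$ is unsound with probability at most $\eta\le1/2$. Our actual distribution samples the coordinates independently, each conditioned on being sound. Soundness can be checked in polynomial time, so rejection sampling is efficient.

The conditioning increases the probability of an event involving $r$ coordinates by a factor of at most $2^r$. Hence the probability that some $\mathcal A$ has more than $\gamma dr$ hits is at most
\[
\sum_{r=1}^m\binom mrq^{3r}\,2^r\,2^{dr}\left(C\theta^{1/4}\sqrt{r/m}\right)^{\gamma dr}
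\le\sum_{r=1}^m\left(2\eta\,\frac{em}r\Bigl(\frac rm\Bigr)^{\gamma d/2}\right)^r
\le\sum_{r\ge1}(2e\eta)^r<\frac1{10}.
\]
Outside this event, each $\mathcal A$ has at most $2\gamma dr$ steps that are defective or hits. Such a step throws at most six balls, and each of them spoils at most one ball that was previously alone. No other step creates a bad ball. So there are at most $24\gamma dr\le\eps d|\mathcal A|$ bad balls, which proves (E).

\paragraph{Controlling the carries.}
The decoder keeps a guess $\bfz\in\Sigma^m$, initially arbitrary. Suppose that $\bfz$ differs from $\bfy$ in $w$ coordinates. Let $\mathcal A_0$ consist of the $2w$ candidates $(i,y_i)$ and $(i,z_i)$ at those coordinates. By (E) it has at most $2\eps dw$ bad balls.

Fix $t$ and a visible $c$. The decoder subtracts from \eqref{eq:read} the corresponding quantity for $\bfz$. It obtains $\sum_\ell B^\ell h_\ell$, where $h_\ell$ is a signed sum of the values of the balls of $\mathcal A_0$ in cell $(t,c,\ell)$. It writes this integer in the unique form $\sum_{\ell<L}B^\ell\tilde h_\ell$ with integer \emph{digits} $\tilde h_\ell$, where $|\tilde h_\ell|\le2M$ for $\ell<L-1$ and the top digit is unrestricted. There are integer carries $e_\ell$ with
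\[
h_\ell+e_\ell=\tilde h_\ell+Be_{\ell+1},\qquad e_0=e_L=0.
\]

Let $b_\ell$ count the bad balls of $\mathcal A_0$ in the cell, and put $s_\ell=b_\ell+|e_\ell|$. Since $|h_\ell|\le M(1+b_\ell)$, we have
\[
|e_{\ell+1}|\le\frac{M(s_\ell+3)}{B}<\frac{s_\ell+3}4.
\]
By integrality this gives $|e_{\ell+1}|\le s_\ell/2$. Summing over $\ell$ yields $\sum_\ell|e_\ell|\le\sum_\ell b_\ell$.

Call a cell \emph{corrupt} if $s_\ell>0$. Over all $t$ and $c$ there are at most $4\eps dw$ corrupt cells. Any other cell has $\tilde h_\ell=h_\ell$ and contains at most one ball of $\mathcal A_0$. Its digit is therefore nonzero exactly when it contains such a ball.

\paragraph{Decoding.}
A candidate $(i,v)$ with $v\ne z_i$ receives a vote for each round in which its positive ball lands in a cell with nonzero digit. It is \emph{elected} if it has more than $d/2$ votes. Simultaneously for all $i$, the decoder replaces $z_i$ by an elected value, if there is one. If $w=0$, nothing is elected. We claim that otherwise fewer than $w/2$ errors remain.

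Suppose that $y_i\ne z_i$ and $(i,y_i)$ is not elected. Then at least $d/2$ of its positive balls are bad for $\mathcal A_0$ or are alone in a corrupt cell. There are at most $6\eps dw$ such balls in all. So this happens for at most $12\eps w=w/5$ coordinates.

Now suppose that $\lceil w/4\rceil$ coordinates each have an elected candidate $(i,v)$ with $v\ne y_i$. Add one for each of them to $\mathcal A_0$. The resulting set $\mathcal A$ has size at most $3w$ and at most three candidates per coordinate. A ball that earns a vote for a new candidate is either bad for $\mathcal A$ or alone in its cell. In the latter case the cell has a nonzero digit and no ball of $\mathcal A_0$, so it is corrupt. Counting votes gives $dw/8\le3\eps dw+4\eps dw=7dw/60$, which is false.

So fewer than $w/5+w/4<w/2$ errors remain, and $\lceil\log_2m\rceil+1$ iterations recover the block. A smaller block is handled by restricting the same design.

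\paragraph{Choosing the parameters.}
If $k<1/\theta_0$, then $S(n,k)=\Theta(n/\log n)$. Theorem \ref{thm:sep} applies because $g$ is strictly increasing, and its equality tests can be performed on coefficient vectors.

If $n\le\theta_0k$, take a single block, with $m=n$, $L=1$, $T=2k$ and $\theta=n/k$. All weights equal $1$, so each round is the difference of two ordinary queries. The total is $2d=O(\log k/\log(k/n))=O(S(n,k))$.

In the remaining case take $\theta=\theta_0$ and $T=1/\theta_0$. Then $B$ is a constant and $d=O(\log k)$. Put
\[
L=\max\left\{1,\left\lfloor\tfrac14\log_B(n/k)\right\rfloor\right\},\qquad m=\lfloor\theta_0kL\rfloor\ge1,
\]
so that \eqref{eq:theta} holds. Use the same design on each of the $\lceil n/m\rceil=O(n/(kL))$ blocks. The weight $W=B^{L-1}$ satisfies $W^2\le\max\{1,\sqrt{n/k}\}=O(n/(kL))$. Lemma \ref{lem:lind} therefore uses $O(n\log k/(kL))$ queries. This is $O(S(n,k))$, because $\log\binom{n+2k}{n}\le2k\log(e+en/(2k))=O(kL)$.

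In the integrally split case, every step of the decoder operates on integers of polynomial length.
\end{proof}

\subsubsection{Applications}

The next three statements are proved in Appendix \ref{app}. Let $\mathcal E$ be the set of $p>0$ for which $1^p,2^p,3^p,\dots$ are linearly dependent over $\mathbb Q$.

\begin{cor}[$\ell_p$ queries]\label{cor:lp}
The set $\mathcal E$ is countable. In each of the following cases $g(j)=j^p$ is split, so $O(S(n,k))$ nonadaptive $\ell_p$ queries suffice:
\begin{enumerate}
\item[(a)] $p$ is rational and not an integer;
\item[(b)] $p\notin\mathcal E$;
\item[(c)] $p$ is irrational, and Schanuel's conjecture holds.
\end{enumerate}
In cases (a) and (b), $g$ is integrally split.
\end{cor}

\begin{cor}[Smooth max queries]\label{cor:sm}
If queries return $\log\sum_i\exp|y_i-x_i|$, then $O(S(n,k))$ nonadaptive queries suffice.
\end{cor}

\begin{prop}[Computing the coefficients]\label{prop:read}
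In cases (a) and (b), and for the smooth max, the coefficient vector can be computed from an answer and the numbers $\beta_c$ with polynomially many real arithmetic operations, including comparison and rounding.

For Lebesgue almost every $p$, and for the smooth max, it can be computed with polynomially many bit operations from polynomially many bits of the answer and of $g(1),\dots,g(2k)$.
\end{prop}

For rational $p$ and numerically given answers, we make no claim about bit complexity.

\subsection{Algorithm for every noninteger $p$}

\begin{thm}[Every noninteger exponent]\label{thm:all}
Let $p>0$ be a noninteger. There is a constant $C\ge1$ such that, whenever $C\log^2k\le K\le\kappa$, some set of
\[
O\left(\frac{n\log k\log K}{\sqrt K}\right)
\]
queries determines every $\bfy\in\Sigma^n$, even if each answer $\|\bfy-\bfx\|_p^p$ has an adversarial additive error of at most $e^{-C\sqrt K}/n$. For all $n,k\ge2$, $O(n\log k\log\kappa/\sqrt\kappa)$ exact nonadaptive queries suffice.
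\end{thm}

We first show that a signed sum of shifted $p$th powers cannot be tiny at about $\sqrt K$ prescribed points. Those points then jointly distinguish exponentially many subset sums, so one of them distinguishes many on its own.

\begin{lem}\label{lem:zeros}
Let $p>0$ be a noninteger. There is $C_1$ such that for all large integers $K$, with $Z=\lceil C_1\sqrt K\rceil$, there are points $t_1,\dots,t_Z\in[0,1/120]\cap K^{-1}\mathbb Z$ with the following property. Let $\sigma,\sigma'$ be reals with $1/6\le|\sigma|,|\sigma'|\le8/3$ and $|\sigma-\sigma'|\ge e^{-\sqrt K}$. Let $P(z)=\sum_jP_jz^j$ be nonzero, of degree less than $K/12$, with coefficients in $\{-1,0,1\}$. Put
\[
F(t)=|t-\sigma|^p-|t-\sigma'|^p,\qquad G(t)=\sum_jP_jF(t+j/K).
\]
Then $|G(t_l)|>e^{-10Z}$ for some $l$.
\end{lem}

\begin{proof}
The constants $c,C>0$ in this proof do not depend on $C_1$. Put $r=1/120$ and $t_l=l\Delta$, where $\Delta=\lfloor rK/Z\rfloor/K$. For large $K$ we have $r/(2Z)\le\Delta\le r/Z$. Suppose that $|G(t_l)|\le e^{-10Z}$ for every $l$.

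\paragraph{Analytic continuation.}
Put $\sigma_j=\sigma-j/K$ and $\sigma_j'=\sigma'-j/K$ for $0\le j<K/12$. These have the signs of $\sigma$ and $\sigma'$ respectively, and their absolute values lie in $[1/12,3]$. So $G$ continues holomorphically from $(-1/12,1/12)$ to
\[
\Omega=\{|z|<1/12\}\cup\{\operatorname{Im}z>0,\ |z|<6\},
\]
and $|G|\le CK$ there. In the upper half plane, with principal branches,
\[
G(z)=\sum_jP_j\bigl(\omega(z-\sigma_j)^p-\omega'(z-\sigma_j')^p\bigr).
\]
Here $\omega=1$ if $\sigma<0$ and $\omega=e^{-i\pi p}$ if $\sigma>0$, and likewise for $\omega'$. The function
\[
\Phi(z)=\sum_jP_j\bigl(\omega(1-\sigma_j/z)^p-\omega'(1-\sigma_j'/z)^p\bigr)
\]
is holomorphic and bounded by $CK$ on $|z|>3$. It equals $z^{-p}G(z)$ wherever both are defined.

\paragraph{Smallness spreads.}
Let $\Pi$ be the polynomial of degree less than $Z$ that interpolates $G$ at the $t_l$. For $|z|\le r$, Lagrange's formula gives
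\[
|\Pi(z)|\le e^{-10Z}\sum_{l=1}^Z\frac{(2r/\Delta)^{Z-1}}{(l-1)!(Z-l)!}\le e^{-10Z}\frac{(8Z)^{Z-1}}{(Z-1)!}\le e^{-2Z}.
\]
Hermite's remainder formula on the circle of radius $9r<1/12$ gives $|G(z)-\Pi(z)|\le CK(2r/8r)^Z$. Thus $|G|\le CK4^{-Z}$ on $|z|\le r$.

Apply Lemma \ref{lem:prop} to $G/(CK)$ on $\Omega$, passing from this disk to the disk $|z-4i|\le1/2$. Apply it again to $\Phi/(CK)$ on $|z|>3$, passing from the latter disk to the circle $|z|=4$. All of these sets are fixed, so $|\Phi|\le CKe^{-cZ}$ on $|z|=4$.

\paragraph{Moments.}
The coefficient of $z^{-m}$ in $\Phi$ is $(-1)^m\binom pm\mu_m$, where
\[
\mu_m=\sum_jP_j\bigl(\omega\sigma_j^m-\omega'(\sigma_j')^m\bigr).
\]
Since $p$ is not an integer, no $\binom pm$ vanishes. The ratio of consecutive absolute values tends to $1$, so $|\binom pm|\ge c2^{-m}$. Cauchy's estimate now gives $|\mu_m|\le CKe^{-cZ}8^m$. Hence, for every $\xi\in\mathbb C$,
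\begin{equation}\label{eq:moments}
|P(e^{-\xi/K})|\cdot|\omega e^{\xi\sigma}-\omega'e^{\xi\sigma'}|=\left|\sum_{m\ge0}\frac{\mu_m\xi^m}{m!}\right|\le CKe^{-cZ+8|\xi|}.
\end{equation}
Take $\xi$ from Lemma \ref{lem:be}. Since $|\omega|=|\omega'|=1$, the second factor on the left is at least
\[
|e^{\sigma\operatorname{Re}\xi}-e^{\sigma'\operatorname{Re}\xi}|\ge(\operatorname{Re}\xi)\,|\sigma-\sigma'|\,e^{-3|\xi|}\ge e^{-C\sqrt K}.
\]
So \eqref{eq:moments} forces $cZ\le C\sqrt K$. This is a contradiction once $C_1$ is large enough.
\end{proof}

\begin{lem}\label{lem:diss}
Let $p>0$ be a noninteger, and let $K$ be a sufficiently large multiple of $24$ with $\log^2k\le K\le k$. Put $h=\lfloor k/K\rfloor$ and $\mathcal X=\{0,h,\dots,(K-1)h\}$. There are $R=\Omega(\sqrt K/\log K)$ and $\delta=e^{-O(\sqrt K)}$ with the following property. For any distinct $v,v'\in\Sigma$, the set $\mathcal X$ contains $R$ disjoint pairs across which the differences of $x\mapsto|x-v|^p-|x-v'|^p$ are $\delta$-dissociated.
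\end{lem}

\begin{proof}
Divide all positions by $Kh\in(k/2,k]$. Then $\mathcal X$ becomes $[0,1)\cap K^{-1}\mathbb Z$, and $v,v'$ become points of $[-2,2]$ at distance at least $1/k\ge e^{-\sqrt K}$. One of $0,1/3,2/3$ is at distance at least $1/6$ from both points. Move the origin there. The function in the statement becomes $(Kh)^pF$, with $F$ as in Lemma \ref{lem:zeros}. As $(Kh)^p\ge1$, it suffices to treat $F$.

Put $J=K/24$ and $\delta=e^{-10Z}/K$, and define
\[
D_{l,j}=F\left(t_l+\frac{2j+1}K\right)-F\left(t_l+\frac{2j}K\right),\qquad0\le j<J.
\]
For each $l$, these are differences across disjoint pairs of grid points. Choose a maximal $\delta$-dissociated subfamily for each $l$, and let $R'$ be the largest of their sizes.

By maximality, each $D_{l,j}$ is within $\delta$ of a $\{-1,0,1\}$-combination of the $l$th subfamily. So for $A\subseteq\{0,\dots,J-1\}$, the sum $\sum_{j\in A}D_{l,j}$ is within $J\delta$ of one of at most $(2J+1)^{R'}$ numbers. Assign one such number to each pair $(A,l)$.

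Suppose that distinct sets $A,A'$ receive the same number for all $l$. Then the polynomial
\[
P(z)=(z-1)\Bigl(\sum_{j\in A}z^{2j}-\sum_{j\in A'}z^{2j}\Bigr)
\]
gives $|G(t_l)|\le2J\delta\le e^{-10Z}$ for all $l$, contrary to Lemma \ref{lem:zeros}. Hence $2^J\le(2J+1)^{R'Z}$, and we may take $R=\lceil J/(Z\log_2(2J+1))\rceil$.
\end{proof}

The last step is a standard Riesz product estimate for dissociated sets.

\begin{proof}[Proof of Theorem \ref{thm:all}]
After adjusting constants we may assume that $K$ is a multiple of $24$. Take $\mathcal X,R,\delta$ from Lemma \ref{lem:diss}, and draw $s$ queries independently and uniformly from $\mathcal X^n$.

Fix $\bfy,\bfy'$ differing in $N\ge1$ coordinates. For one query $\bfx$, the difference $Y=\|\bfy-\bfx\|_p^p-\|\bfy'-\bfx\|_p^p$ is a sum of $N$ independent terms. Let $\varphi$ be the characteristic function of one term, and let $D_1,\dots,D_R$ be its dissociated differences. Grouping the points of each pair gives
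\[
|\varphi(\theta)|\le1-\frac2K\sum_{j=1}^R\bigl(1-|\cos(\theta D_j/2)|\bigr)\le\exp\Bigl(-\frac1{2K}\sum_{j=1}^R(1-\cos\theta D_j)\Bigr).
\]
With $\tau=N/(2K)$, convexity of the exponential then gives
\begin{equation}\label{eq:riesz}
|\varphi(\theta)|^N\le\prod_{j=1}^Re^{-\tau}(\cosh\tau+\sinh\tau\cos\theta D_j).
\end{equation}

The function $\Lambda(t)=\max\{0,1-|t|/\delta\}$ is the Fourier transform of a probability measure $\mu$, given by the Fej\'er kernel. The $\mu$-integral of a nonempty product of distinct factors $\cos\theta D_j$ is an average of values $\Lambda(\sum\pm D_j)$, all of which vanish. So the right side of \eqref{eq:riesz} has integral $(e^{-\tau}\cosh\tau)^R$. H\"older's inequality over the $N$ terms yields
\[
\mathbf E\,\Lambda(Y)\le\left(\frac{1+e^{-N/K}}2\right)^R\le\exp\left(-\frac R4\min\left\{1,\frac NK\right\}\right).
\]
If all $s$ differences have absolute value at most $\delta/(2s)$, the product of their $\Lambda$-values is at least $1/2$. By independence and Markov's inequality, this has probability at most $2\exp(-\frac{sR}4\min\{1,N/K\})$.

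This event depends only on the differing coordinates and the values of $\bfy,\bfy'$ there. So it occurs for some pair with probability at most
\[
2\sum_{N=1}^K(nq^2)^Ne^{-sRN/(4K)}+2q^{2n}e^{-sR/4}.
\]
Since $3\le K\le\min\{n,q\}$ and $\log x/x$ decreases for $x\ge3$, we have $n\log q/K\ge\max\{\log n,\log q\}$. The probability is therefore less than $1/3$ for $s=\lceil C'n\log q/R\rceil$ with $C'$ large.

For such queries, any two hidden vectors have answers that differ by more than $\delta/(2s)$ somewhere. As $s=O(n\log K)$, this gap exceeds $2e^{-C\sqrt K}/n$ for large $C$. This proves the first assertion.

For the second, take $K=\kappa$ if $\kappa\ge C\log^2k$. Otherwise the claimed bound is $\Omega(n)$, and Theorem \ref{thm:sep} applies.
\end{proof}

\section{Lower Bounds}

We use the counting argument of \cite[Theorem 4.1]{FWY19}, counting histograms in place of integer answers.

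\begin{thm}[Lower bound for separable distances]\label{thm:lb}
Let queries return $\sum_ig(|y_i-x_i|)$, for any function $g$. An adaptive randomized algorithm that recovers each $\bfy$ with probability at least $2/3$ needs $\Omega(S(n,k))$ queries. For fixed $p>0$, $\eps\in(0,1)$ and $k\ge k_0(p,\eps)$, the same holds if it need only output $\bfy'\in\Sigma^n$ with $\|\bfy'-\bfy\|_p\le k^{1-\eps}n^{1/p}$.
\end{thm}

\begin{proof}
Fix the random coins so that the algorithm succeeds on at least $\frac23q^n$ inputs. An answer depends only on the multiset of the $n$ numbers $|y_i-x_i|\in\{0,\dots,2k\}$. So $s$ queries produce at most $\binom{n+2k}n^s$ transcripts. If one output is acceptable for at most $V$ inputs, then
\begin{equation}\label{eq:count}
\tfrac23q^n\le V\binom{n+2k}n^s.
\end{equation}
For exact recovery $V=1$. For approximate recovery, put $\rho=k^{1-\eps}$. Then
\[
V\le\sum_{\bfz\in\mathbb Z^n}e^{n-\|\bfz\|_p^p/\rho^p}=\Bigl(e\sum_{j\in\mathbb Z}e^{-|j/\rho|^p}\Bigr)^n\le(C\rho)^n.
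\]
In both cases \eqref{eq:count} gives $s=\Omega(S(n,k))$.
\end{proof}

Thus Theorem \ref{thm:split} and Corollaries \ref{cor:lp} and \ref{cor:sm} are tight. Some linear independence is also necessary for the upper bound.

\begin{prop}\label{prop:rank}
Suppose that $C\cdot S(n,k)$ $\ell_p$ queries suffice for all $n,k\ge2$. Then $1^p,\dots,(2k)^p$ span a $\mathbb Q$-vector space of dimension at least $2k/C$, for every $k\ge2$.
\end{prop}

\begin{proof}
Fix $k$ and let $D$ be this dimension. The powers generate a free abelian group of rank $D$, so there are $O_{p,k}(n^D)$ possible answers. As $n\to\infty$, counting transcripts shows that $(1-o(1))n\log q/(D\log n)$ queries are needed. On the other hand, $S(n,k)=(1+o(1))n\log q/(2k\log n)$.
\end{proof}

We know of no unconditional proof of such a dimension bound for $p=\sqrt2$, for example.

\subsection{Lower bound for finite precision}

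\begin{thm}[Answers with $b$ bits]\label{thm:noisy}
Let $p>0$ be a noninteger, and let $C_2\log(nk)\le b\le\sqrt\kappa$ for a sufficiently large constant $C_2$. Suppose that the codemaker reports $\|\bfy-\bfx\|_p^p$ with adversarial additive error at most $2^{-b}$. Then $\Omega(n\log k/b)$ queries are necessary, even for adaptive randomized algorithms, and $O(n\log k\log b/b)$ nonadaptive queries suffice.
\end{thm}

\begin{proof}
The codemaker may round each answer to a multiple of $2^{-b}$. There are then at most $2^bn(2k)^p+2=2^{O(b)}$ answers, and counting transcripts gives the lower bound.

For the upper bound, apply Theorem \ref{thm:all} with its constant $C$ and $K=(b/2C)^2$. For large $C_2$ we have $C\log^2k\le K\le\kappa$, and the tolerated error is $e^{-b/2}/n\ge2^{-b}$.
\end{proof}

\appendix
\section{Applications of Theorem \ref{thm:split}}\label{app}

\paragraph{$\ell_p$ queries.}

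\begin{proof}[Proof of Corollary \ref{cor:lp}]
(a) Let $p=a/b$ in lowest terms, with $b\ge2$. Write $j=ct^b$, where $c$ is free of $b$th powers. Take $U$ to be the $b$th powers, $\pi(j)=c$, $\alpha_{t^b}=t^a$ and $\beta_c=c^{a/b}$. By Besicovitch's theorem \cite{Bes40}, the positive $b$th roots of distinct $b$th-power-free positive integers are linearly independent over $\mathbb Q$. Each $\beta_c$ is a nonzero rational multiple of such a root. Different $c$ give different roots, because multiplication by $a$ permutes the residues modulo $b$.

(b) Take $U=\{1\}$, $\alpha_1=1$ and $\beta_j=j^p$. To see that $\mathcal E$ is countable, consider a finite sum $\sum_jc_jj^p$ with integer coefficients, not all zero. It is analytic in $p$, and its last nonzero term dominates as $p\to\infty$, so it has countably many zeros. There are countably many such sums.

(c) Schanuel's conjecture asserts that $\mathbb Q(z_1,\dots,z_r,e^{z_1},\dots,e^{z_r})$ has transcendence degree at least $r$ whenever the $z_i$ are linearly independent over $\mathbb Q$. Let $P_1,P_2,\dots$ be the primes. The conjecture makes their logarithms algebraically independent.

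Let $V$ be the $\mathbb Q$-span of $\log P_1,\dots,\log P_\ell$. We claim that $\dim(V\cap pV)\le1$. Otherwise there are independent $v_1,v_2\in V$ with $w_i=pv_i\in V$. Then $w_1v_2=w_2v_1$ is an identity between products of linear forms in the $\log P_i$. Unique factorization makes $w_1$ a rational multiple of $v_1$, so $p$ is rational, a contradiction.

Thus $2\ell-1$ of the numbers $\log P_i$ and $p\log P_i$, $i\le\ell$, are linearly independent. By the conjecture, $\mathbb Q(p,\log P_i,P_i^p:i\le\ell)$ has transcendence degree at least $2\ell-1$. So the transcendence degree $t_\ell$ of $\mathbb Q(P_1^p,\dots,P_\ell^p)$ is at least $\ell-2$. The sequence $\ell-t_\ell$ is nondecreasing and bounded, so it is constant from some $\ell_0$ on. Hence the $P_i^p$ with $i>\ell_0$ are algebraically independent over $\mathbb F=\mathbb Q(P_1^p,\dots,P_{\ell_0}^p)$.

Let $U$ be the set of integers composed of $P_1,\dots,P_{\ell_0}$, so that $|U\cap[1,X]|\le(1+\log_2X)^{\ell_0}$. Let $u(j)$ be the largest divisor of $j$ in $U$, and take $\alpha_u=u^p$ and $\beta_c=c^p$. The $\beta_c$ are distinct monomials in numbers algebraically independent over $\mathbb F$, so they are linearly independent over $\mathbb F$.
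\end{proof}

\paragraph{Smooth max queries.}

\begin{proof}[Proof of Corollary \ref{cor:sm}]
Exponentiating an answer and subtracting $n$ gives the separable distance with $g(j)=e^j-1$. Since $e$ is transcendental, $g(1),g(2),\dots$ are linearly independent over $\mathbb Q$. So $g$ is integrally split with $U=\{1\}$.
\end{proof}

\paragraph{Computing the coefficients.}

\begin{proof}[Proof of Proposition \ref{prop:read}]
Given $r$ reals that satisfy an integer relation of norm at most $H$, the algorithm of \cite{HJLS89} finds a nonzero integer relation in $\poly(r,\log H)$ arithmetic operations. Apply it to the answer together with the $\beta_c$, $c\le2k$. The relation is unique up to scaling, so it gives the coefficient vector.

For the second assertion we have $\beta_j=g(j)$. We first show that
\begin{equation}\label{eq:dio}
\Bigl|\sum_{j=1}^rc_jg(j)\Bigr|\ge H^{-Cr^3}
\end{equation}
for all integers $r,H\ge2$ and all nonzero $c\in\mathbb Z^r$ with $\|c\|_\infty\le H$.

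For the smooth max this follows from \cite[Theorem 4]{NW96}. That theorem gives $|P(e)|\ge\exp(-1.3\cdot10^5r^2(\log L+r))$ for every nonzero $P\in\mathbb Z[X]$ of degree at most $r$ whose coefficients have absolute values summing to at most $L$, where $L\ge3$.

For $\ell_p$, put $E(p)=\sum_jc_je^{p\log j}$. The Tur\'an--Nazarov inequality \cite{Naz93} concerns a sum $E$ of $r$ exponentials with real exponents of size at most $A$. For an interval $I$ and a subset $\Omega\subseteq I$ of positive measure, it states that
\[
\sup_I|E|\le e^{A|I|}\bigl(C|I|/|\Omega|\bigr)^{r-1}\sup_\Omega|E|
\]
with $C$ absolute. Take $I=[0,r]$. The integers $E(0),\dots,E(r-1)$ are not all zero, by the Vandermonde determinant, so the left side is at least $1$. Hence $\{p\in I:|E(p)|\le H^{-5r^2}\}$ has measure $O(r^3H^{-5r})$. There are at most $H^{3r}$ vectors $c$, and $\sum_{r,H\ge2}r^3H^{-2r}<\infty$. By the Borel--Cantelli lemma, almost every $p$ lies in only finitely many of these sets. For such $p\notin\mathcal E$, we obtain \eqref{eq:dio} by enlarging $C$, padding $c$ with zeros if $r<p$.

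Now let $r=2k$, and let the answer be $a=\sum_jc_jg(j)$, where $\|c\|_1\le n$. For a large integer $N$, take integers $G_j$ and $\hat a$ within $1$ of $Ng(j)$ and $Na$. In the lattice with basis $(\mathbf e_j,G_j)$, the point with coefficients $c$ is within $3n$ of $(\mathbf 0,\hat a)$. Babai's polynomial time algorithm \cite{Bab86} approximates the closest lattice point within a factor $2^r$. It returns coefficients $c'$ such that, with $H=2^{r+3}n$,
\[
\|c-c'\|_\infty\le H,\qquad\Bigl|\sum_j(c_j-c_j')g(j)\Bigr|\le\frac{(r+1)H}N.
\]
For a suitable $N$ with polynomially many bits, \eqref{eq:dio} forces $c'=c$.
\end{proof}

\end{document}
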